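\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\title{Worst-Case Limits of Penalty Schedules in\\ Iterative Proximal Minimization for Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative proximal minimization (IPM) computes an index-1 saddle point by minimizing a sequence of penalized auxiliary functions. A strong penalty makes it robust but slow, and its authors (arXiv:2501.14840) suggested letting the penalty decay. We study what a schedule can gain in the worst case, when subproblems are solved exactly and no step is rejected. The Hessian is assumed to have index one everywhere, eigenvalues of modulus in $[\mu,L]$, and Lipschitz constant $\Lambda$. Let $Q=\Lambda\|\nabla V(x^0)\|/\mu^2$. Our main result is that, once $L/\mu$ exceeds a constant, every deterministic rule for adapting a uniformly superquadratic penalty needs $\Omega(Q)$ iterations to halve the gradient, on a potential that Newton's method solves in two steps. A constant Euclidean penalty attains this order. For the Euclidean quartic penalty in the plane, with the usual parameters $\alpha+\beta=2$, we prove two further results. Convergent deterministic nonincreasing schedules need $\Omega(Q)$ iterations for every $L/\mu>1$. If $L/\mu$ is close to one, a randomly drawn penalty converges linearly in expectation at a rate independent of $\Lambda$.
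\end{abstract}

\section{Introduction}

Rare transitions between metastable states typically pass through index-1 saddle points of a potential energy. Many methods for finding these points climb along the lowest eigenvector of the Hessian, called the min-mode, and descend in the other directions. Examples are the dimer method \cite{HJ}, gentlest ascent dynamics \cite{EZ}, and the iterative minimization formulation (IMF) \cite{GLZ}. The IMF converges quadratically, but only from a good initial guess.

Gu, Zhang, Zhang and Zhou \cite{IPM} added a superquadratic penalty $\rho\,d(x,y)$ to the auxiliary function of the IMF. For large $\rho$, the subproblems of the resulting iterative proximal minimization (IPM) are strictly convex at all points of a given compact subset of the index-1 region. Their experiments show that increasing $\rho$ enlarges the basin of attraction and slows the iteration. They compare cubic and quartic penalties, and they close by suggesting a decaying schedule for $\rho$. We ask how much of the slowdown a better penalty or a better schedule can remove.

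Existing convergence results leave this question open. Levitt and Ortner \cite{LO} estimate the basin of the continuous saddle dynamics, for which $\|\nabla V\|$ decreases inside the index-1 region, and they exhibit obstructions to its global convergence. The rates for discrete saddle dynamics in \cite{LZCZ}, and for the cubic-regularized method of Du and Shi \cite{DS}, are local. Su, Zhang and Zhao \cite{SZZ} consider potentials whose Hessian eigenvalues have modulus in $[\mu,L]$ everywhere. Their paired proximal descent, which uses no eigenvector, reduces the gradient by a factor $\epsilon$ with $O((L/\mu)^2\log(1/\epsilon))$ first-order queries. To our knowledge, no lower bound was known for IPM with an adaptive penalty.

We work in the index-1 part of the class of \cite{SZZ}. This setting is favorable to IPM, since the index-1 region is the whole space and the saddle point is the only critical point. The relevant parameter is the Kantorovich ratio $Q=\Lambda\|\nabla V(x^0)\|/\mu^2$, where $\Lambda$ is the Lipschitz constant of the Hessian. Throughout, subproblems are solved exactly and every step is accepted.

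Theorem \ref{thm:lower} shows that if $L/\mu$ is at least a (large) constant, every deterministic rule can be kept from approaching the saddle point for $\Omega(Q)$ iterations. The rule may use all derivatives of $V$ at all iterates so far. It may change both the strength and the shape of the penalty, subject to a uniform growth condition that the penalties tested in \cite{IPM} satisfy. Theorem \ref{thm:upper} shows that a constant Euclidean penalty starts to converge quadratically after $O(1+Q)$ iterations. Thus a constant penalty has the optimal order, and the count is exponentially larger than the $O(\log Q)$ queries with which \cite{SZZ} reaches the same accuracy at fixed $L/\mu$.

We then take $\alpha+\beta=2$ and the Euclidean quartic penalty in the plane. Theorem \ref{thm:decay} shows that a deterministic decaying schedule either fails to converge or needs $\Omega(Q)$ iterations, however close $L/\mu>1$ is to one. Theorem \ref{thm:random} shows that, for $L/\mu$ close to one, a random penalty reduces this to $O(\log Q)$.

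The hard potential for Theorem \ref{thm:lower} is a concave slope with a narrow convex trough under each iterate. Inside a trough the min-mode is almost perpendicular to the slope, so IPM goes down the slope when it should go up. The difficulty is that the subproblems are global. A new trough moves the minimizer it was meant to catch, and it could also move earlier minimizers. We overcome this by adding only convex functions to the potential, and by locating each trough with a tilted subproblem.

Several ingredients come from earlier work. Building the function in response to the algorithm is the resisting-oracle method \cite{NY}. Slow examples for regularized second-order minimization are given in \cite{CGT}. Potentials of the form $x_1x_2+f(x_1)$, and potentials with logarithmically rotating eigenvectors, appear in \cite[Examples 2.8 and 2.9]{SZZ}, where they rule out fixed convex--concave splittings. Our upper bound combines the Lyapunov function of \cite{LO} with estimates familiar from cubic regularization \cite{NP,DS}, and it has the same form as the bound for damped Newton in \cite{PT}. Sampling a derivative at a random point of a step, and the resulting gap between randomized and deterministic methods, are known in nonsmooth minimization \cite{ZLJSJ,JKLSZ}.

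Section \ref{sec:back} describes the potentials, the iteration and the penalty rules. Section \ref{sec:det} proves the matching deterministic bounds. Section \ref{sec:iso} compares decaying and random penalties, and Section \ref{sec:con} concludes.

\section{Background}\label{sec:back}

\subsection{Uniformly Index-1 Potentials}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $e_1,\dots,e_d$ for the standard basis.

\medskip\noindent{\bf Notations:}
\begin{enumerate}
\item $H(x)=\nabla^2V(x)$ has eigenvalues $\lambda_1(x)\le\dots\le\lambda_d(x)$, and $\Pi(x)$ is the orthogonal projection onto the eigenvector of $\lambda_1(x)$.
\item For $0<\mu\le L$ and $\Lambda>0$, the class $\cF_d(\mu,L,\Lambda)$ consists of the $V\in C^3(\Real^d)$ such that, for all $x,y$,
\[
-L\le\lambda_1(x)\le-\mu,\qquad \mu\le\lambda_2(x)\le\lambda_d(x)\le L,\qquad \|H(x)-H(y)\|\le\Lambda\|x-y\|.
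\]
\item $G>0$ is the size of the initial gradient, and $Q=\Lambda G/\mu^2$.
\end{enumerate}
By the Hadamard--L\'evy theorem (see \cite[Lemma 2.1]{SZZ}), the spectral bounds make $\nabla V$ a diffeomorphism of $\Real^d$ with
\begin{equation}\label{eq:bilip}
\mu\|x-y\|\le\|\nabla V(x)-\nabla V(y)\|\le L\|x-y\|.
\end{equation}
Hence $V$ has exactly one critical point $x^*$, and it has index one. These potentials are not globally Lipschitz, as is assumed in the analysis of \cite{IPM}. We do not use that analysis.

\subsection{Review of Iterative Proximal Minimization}

Fix $\alpha,\beta\in\Real$ with $\alpha+\beta>1$, and put $c_0=|1-\alpha|+|\alpha|+|\beta|\ge1$. With $\Pi=\Pi(x)$, the auxiliary function of \cite{GLZ,IPM} is
\begin{equation}\label{eq:W}
W(x+s;x)=(1-\alpha)V(x+s)+\alpha V(x+s-\Pi s)-\beta V(x+\Pi s).
\end{equation}
We write the penalty $\rho_t\,d(x^t,x^t+s)$ as $P_t(s)$. One iteration of IPM is
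\begin{equation}\label{eq:IPM}
x^{t+1}=x^t+s^t,\qquad s^t\in\operatorname*{argmin}_{s\in\Real^d}J(s),\qquad J(s)=W(x^t+s;x^t)-W(x^t;x^t)+P_t(s).
\end{equation}
At $s=0$, the function \eqref{eq:W} has gradient $D\nabla V(x)$ and Hessian $DH(x)$, where $D=\mathbf I-(\alpha+\beta)\Pi$.

\subsection{Penalty Rules}

Fix constants $b>2$ and $A\ge1$.

\begin{asm}[Penalty Function]\label{asm}
$P:\Real^d\to[0,\infty)$ is continuous, positive away from $0$, and
\[
P(s')\le A\bigl(\|s'\|/\|s\|\bigr)^bP(s)\qquad\text{whenever } s\ne0,\ \|s'\|\le\|s\|.
\]
\end{asm}

Neither convexity nor symmetry is required. With $b=3$ and $A=d$, the assumption holds for $\rho\|s\|^3$, $\rho\|s\|^4$, $\rho\sum_i|s_i|^3$ and $\rho\sum_is_i^4$, for every $\rho>0$ and in any orthonormal coordinates. It also holds for sums of these functions.

\begin{dfn}
A \emph{deterministic rule} chooses a penalty $P_t$ satisfying Assumption \ref{asm} as an arbitrary function of $x^0,\dots,x^t$ and of the values and all derivatives of $V$ at these points. It may know $\mu,L,\Lambda,G$. If \eqref{eq:IPM} has several minimizers, the rule selects one using the same data and the set of minimizers.
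\end{dfn}

\begin{rem}[Scaling]\label{rem:scale}
For $m,r>0$, replace $V$ and $P_t$ by $mr^2V(\cdot/r)$ and $mr^2P_t(\cdot/r)$. The iterates are multiplied by $r$, and $(\mu,L,\Lambda,G)$ becomes $(m\mu,mL,m\Lambda/r,mrG)$. Assumption \ref{asm}, $L/\mu$ and $Q$ are unchanged. We may therefore normalize $\mu$ and one of $\Lambda,G$ in advance, and rescale the rule accordingly. The class also grows with $L$ and $\Lambda$. So a lower bound of $cQ$ iterations follows if, for each integer $N\ge1$, we can delay any rule for $N$ iterations on a normalized class with $Q\le N/c$.
\end{rem}

\section{Deterministic Penalty Rules}\label{sec:det}

\subsection{The Lower Bound}

\begin{thm}\label{thm:lower}
There are $\kappa_0,c>0$, depending only on $\alpha,\beta,A,b$, with the following property. Let $d\ge2$, $L\ge\kappa_0\mu$ and $\Lambda,G>0$. For every deterministic rule there exist a $C^\infty$ potential $V\in\cF_d(\mu,L,\Lambda)$ and a point $x^0$ with $\|\nabla V(x^0)\|=G$ such that the iterates \eqref{eq:IPM} satisfy
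\[
\|x^t-x^*\|\ge\|x^0-x^*\|\quad\text{and}\quad\|\nabla V(x^t)\|\ge G/2\qquad\text{for all }0\le t\le cQ.
\]
Newton's method finds $x^*$ in at most two steps from any starting point.
\end{thm}

We first describe the potentials and prove two lemmas about their subproblems. Given $N\ge1$, set
\begin{equation}\label{eq:const}
R=(16A)^{1/(b-2)}>1,\qquad\theta=\frac1{2000\,c_0R^2},\qquad\nu=\frac{\theta^2}{20\,c_0R^2},\qquad h=\frac\theta N.
\end{equation}
Let $\cB$ be the set of even $B\in C^\infty(\Real)$ with $B(0)=0$, $0\le B''\le2$ and $|B'''|\le4/h$. For $B\in\cB$ define
\begin{equation}\label{eq:VB}
V_B(x)=-\frac{x_1^2}2+B(x_1)+\nu x_1x_2+\frac\nu2\sum_{i\ge3}x_i^2.
\end{equation}
The leading $2\times2$ block of the Hessian has determinant $-\nu^2$ and norm at most $2$. Hence
\begin{equation}\label{eq:class}
V_B\in\cF_d(\nu^2/2,\ 2,\ 4N/\theta),\qquad x^*=0.
\end{equation}

In the two lemmas, $P$ satisfies Assumption \ref{asm}, and $x$ is a point with $a:=|x_1|\ge1$ and $\|x\|\le2Ra$. We write $y=x+s$, and $J_B$ denotes the objective \eqref{eq:IPM} of $V_B$ at $x$. We compare it with
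\[
J_*(s)=P(s)-\tfrac12(y_1^2-a^2).
\]

\begin{lem}\label{lem:approx}
Let $B\in\cB$ and $B''(x_1)=2$. Then $\|\Pi(x)e_1\|\le\nu$ and
\begin{equation}\label{eq:approx}
|J_B(s)-J_*(s)|\le c_0\|s\|\bigl(\theta(a+\|s\|)+\sup|B'|\bigr).
\end{equation}
If $\hat B\in\cB$ agrees with $B$ to second order at $x_1$, then
\begin{equation}\label{eq:change}
|J_{\hat B}(s)-J_B(s)-(\hat B-B)(y_1)|\le2c_0\nu\|s\|^2.
\end{equation}
\end{lem}

\begin{proof}
The leading block of $H(x)$ is $\left(\begin{smallmatrix}1&\nu\\\nu&0\end{smallmatrix}\right)$, so $-\nu^2<\lambda_1<0$. The unit min-mode $u$ satisfies $\nu u_1=\lambda_1u_2$. Hence $\|\Pi e_1\|=|u_1|\le\nu$, and $\eta:=(\Pi s)_1$ satisfies $|\eta|\le\nu\|s\|$.

For fixed $\Pi$, the difference $W(x+s;x)-W(x;x)$ is linear in $V$. A summand $\varphi(x_1)$ of $V$ contributes
\[
[\varphi(y_1)-\varphi(x_1)]+\alpha[\varphi(y_1-\eta)-\varphi(y_1)]-\beta[\varphi(x_1+\eta)-\varphi(x_1)].
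\]
The three points in \eqref{eq:W} lie within distance $\|s\|$ of $x$. The last two terms are therefore bounded in total by
\[
c_0\nu\|s\|\max_{|\xi-x_1|\le\|s\|}|\varphi'(\xi)|.
\]
For $\varphi=\hat B-B$ the maximum is at most $2\|s\|$, which proves \eqref{eq:change}. For $\varphi(\xi)=-\xi^2/2$ it is $a+\|s\|$. The remaining part of $V_B$ has gradient at most $\nu(\|x\|+\|s\|)+\sup|B'|$ on the same ball, so it contributes at most $c_0\|s\|$ times this quantity. Since $\|x\|\le2Ra$ and $3R\nu\le\theta$, we obtain \eqref{eq:approx}.
\end{proof}

The next lemma assigns a length $\ell$ to the penalty. Every objective close to $J_*$ takes a step of that order and increases $|x_1|$.

\begin{lem}\label{lem:scale}
Let $\omega(r)=ar+r^2/2$ and $e=\operatorname{sign}(x_1)e_1$. There is $\ell>0$ with $P(\ell e)=\omega(\ell)/4$. Suppose that $I$ is continuous and
\begin{equation}\label{eq:close}
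|I(s)-J_*(s)|\le\frac{\|s\|(a+\ell+\|s\|)}{32R^2}\qquad\text{for all }s.
\end{equation}
Then $I(s)\ge\|s\|^2$ for $\|s\|\ge R\ell$. Moreover $I$ attains its minimum, and every minimizer satisfies
\begin{equation}\label{eq:step}
\|s\|\le R\ell,\qquad|y_1|\ge a+\ell/2.
\end{equation}
\end{lem}

\begin{proof}
By Assumption \ref{asm}, the continuous ratio $P(re)/\omega(r)$ tends to $0$ as $r\to0$ and to $\infty$ as $r\to\infty$. So $\ell$ exists.

Let $\|s\|=\lambda\ell$ with $\lambda\ge R$. Since $\omega(\lambda\ell)\le\lambda^2\omega(\ell)$,
\[
P(s)\ge\frac{\lambda^b\omega(\ell)}{4A}\ge\frac{\lambda^{b-2}}{4A}\,\omega(\|s\|)\ge4\omega(\|s\|).
\]
Also $(y_1^2-a^2)/2\le\omega(\|s\|)$, and the right side of \eqref{eq:close} is at most $\omega(\|s\|)/8$. Hence $I(s)\ge2\omega(\|s\|)\ge\|s\|^2$.

For $\|s\|\le R\ell$, the right side of \eqref{eq:close} is at most $\omega(\ell)/8$. Since $J_*(\ell e)=-\frac34\omega(\ell)$, the minimum of $I$ is attained in this ball, and $J_*(s)\le-\frac12\omega(\ell)$ at every minimizer. As $P\ge0$, this gives $y_1^2\ge a^2+\omega(\ell)\ge(a+\ell/2)^2$.
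\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
Fix a nonincreasing $\chi\in C^\infty(\Real)$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, $|\chi'|\le2$ and $\int_0^1\chi=1/2$. Call $\hat B\in\cB$ a \emph{continuation} of a pair $(B,p)$ if $\hat B=B$ on $[-p,p]$ and $\hat B''\ge B''$ everywhere. In that case $\hat B\ge B$.

Let $x^0=e_1$. For $t=0,\dots,N$ we construct $x^t$, $B_t\in\cB$ and $p_t$, such that $a_t=|x_1^t|$ is increasing, $p_t\ge a_t$, and:
\begin{enumerate}
\item[(i)] $B_t''(\xi)=2\chi((\xi-p_t)/h)$ for all $\xi\ge a_t$;
\item[(ii)] $\sup|B_t'|\le32\theta(a_t-1)+16h(t+1)$ and $\|x^t-x^0\|\le2R(a_t-1)$;
\item[(iii)] for every continuation $\hat B$ of $(B_t,p_t)$, the rule applied to $V_{\hat B}$ generates $x^0,\dots,x^t$.
\end{enumerate}
For $t=0$ take $p_0=1$ and $B_0''(\xi)=2\chi(|\xi-1|/h)$ for $\xi\ge0$. Then $\sup|B_0'|=2h$. Note that (ii) and $h=\theta/N$ imply
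\begin{equation}\label{eq:inv}
\sup|B_t'|\le32\theta a_t,\qquad\|x^t\|\le2Ra_t.
\end{equation}

Suppose the construction has reached $t<N$, and write $x=x^t$, $a=a_t$, $p=p_t$. All continuations of $(B_t,p)$ give the same values and derivatives at $x^0,\dots,x^t$. The rule therefore chooses the same penalty $P$ for all of them. By (i), $B_t''(x_1)=2$.

\smallskip\noindent\emph{Step 1: a tilted subproblem.}
Take $\ell$ from Lemma \ref{lem:scale}, and put
\[
w=\theta\ell+h\le\theta(a+\ell),\qquad\sigma=2w+h\le3w,\qquad I(s)=J_{B_t}(s)+\sigma(|y_1|-p)_+.
\]
We have $32\theta a+16w\le48\theta(a+\ell)$ and $49c_0\theta\le1/(32R^2)$. So \eqref{eq:approx} shows that
\begin{equation}\label{eq:ok}
J_B\text{ satisfies \eqref{eq:close} whenever }B''(x_1)=2\text{ and }\sup|B'|\le32\theta a+16w.
\end{equation}
The tilt lies between $0$ and $3w\|s\|$, so by \eqref{eq:inv} the same computation gives \eqref{eq:close} for $I$. Let $\bar s$ minimize $I$, and set $\bar\xi=|x_1+\bar s_1|$. Then $\|\bar s\|\le R\ell$.

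\smallskip\noindent\emph{Step 2: the new trough.}
We set $B_{t+1}=B_t+F$, where $F$ is even and convex, vanishes on $[-p,p]$, and has $\sup|F'|\le16w$. Put
\[
\psi(\xi)=F(\xi)-\sigma(\xi-p)_+\qquad(\xi\ge0).
\]
We choose $F$, a number $p_{t+1}\ge p+w$, and a closed interval $Z\subset[0,p_{t+1}-w/2]$ containing $\bar\xi$, such that
\begin{equation}\label{eq:gap}
\psi(\xi)\ge\psi(\bar\xi)+w^2/4\qquad\text{for all }\xi\in[0,\infty)\setminus Z.
\end{equation}

\emph{Case 1: $\bar\xi\ge p+3w$.} We add a separate trough. For $\xi\ge0$ let
\[
F''(\xi)=2\chi\Bigl(\frac{|\xi-\bar\xi|-w}h\Bigr),\qquad p_{t+1}=\bar\xi+w,\qquad Z=[\bar\xi-w/2,\bar\xi+w/2].
\]
Here $F''=0$ on $[0,p+h]$, while $B_t''=0$ on $[p+h,\infty)$. So $B_{t+1}\in\cB$. We have $F'(\bar\xi)=\sigma$ and $\sup|F'|=2\sigma\le6w$. The function $\psi$ is constant on $[0,p]$ and convex on $[p,\infty)$, with $\psi'(\bar\xi)=0$ and $\psi''=2$ on $Z$. This proves \eqref{eq:gap}.

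\emph{Case 2: $\bar\xi<p+3w$.} We widen the present trough. For $\xi\ge0$ let
\[
p_{t+1}=p+8w,\qquad F''(\xi)=2\chi\Bigl(\frac{\xi-p_{t+1}}h\Bigr)-2\chi\Bigl(\frac{\xi-p}h\Bigr),\qquad Z=[0,p+7w].
\]
By (i), $B_{t+1}\in\cB$. Also $\sup|F'|=16w$. Since $F''\le2$, we have $\psi(\bar\xi)\le9w^2$. Since $F''=2$ on $[p+w,p_{t+1}]$, we have $\psi(p+7w)\ge36w^2-21w^2=15w^2$. The function $\psi$ is convex on $[p,\infty)$ and vanishes at $p$, so $\psi\ge15w^2$ beyond $p+7w$. This proves \eqref{eq:gap}.

\smallskip\noindent\emph{Step 3: the minimizers lie in the trough and never move again.}
Let $\hat B$ be any continuation of $(B_{t+1},p_{t+1})$. It is also a continuation of $(B_t,p)$. We have $\hat B-B_t\ge F\ge0$, and the first inequality is an equality on $[-p_{t+1},p_{t+1}]$.

If $\|s\|>R\ell$, then \eqref{eq:change}, together with Lemma \ref{lem:scale} for $J_{B_t}$, gives
\[
J_{\hat B}(s)\ge(1-2c_0\nu)\|s\|^2>0=J_{\hat B}(0).
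\]
Now let $\|s\|\le R\ell$ and $|y_1|\notin Z$. Observe that $J_{B_t}(s)+F(y_1)=I(s)+\psi(|y_1|)$. Applying \eqref{eq:change} at $s$ and at $\bar s$, and then \eqref{eq:gap}, we get
\[
J_{\hat B}(s)-J_{\hat B}(\bar s)\ge I(s)-I(\bar s)+\frac{w^2}4-4c_0\nu R^2\ell^2\ge\frac{w^2}4-\frac{\theta^2\ell^2}5>0.
\]
So $J_{\hat B}$ attains its minimum, and all its minimizers belong to the compact set
\[
K=\{s:\|s\|\le R\ell,\ |y_1|\in Z\}.
\]
For $s\in K$ we have $|(\Pi s)_1|\le\nu R\ell\le w/2$. The three points in \eqref{eq:W} then have first coordinate in $[-p_{t+1},p_{t+1}]$, so $J_{\hat B}=J_{B_{t+1}}$ on $K$. Thus the set of minimizers does not depend on $\hat B$. The rule selects the same $x^{t+1}$ for every continuation, which is (iii).

By \eqref{eq:ok}, Lemma \ref{lem:scale} applies to $J_{B_{t+1}}$. It gives $\ell\le2(a_{t+1}-a_t)$ and $\|s^t\|\le R\ell$. Together with $\sup|F'|\le16\theta\ell+16h$, this proves (ii). Finally $a_{t+1}\in Z$ and $a_{t+1}>a_t$, which gives (i) in both cases. The induction is complete.

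\smallskip\noindent\emph{Step 4: conclusion.}
Let $V=V_{B_N}$. For $t\le N$ we have $\|x^t\|\ge a_t\ge1=\|x^0\|$. By \eqref{eq:inv},
\begin{equation}\label{eq:grad}
\|\nabla V(x^t)+x_1^te_1\|\le\sup|B_t'|+\nu\|x^t\|\le33\theta a_t.
\end{equation}
Hence $\|\nabla V(x^t)\|\ge\|\nabla V(x^0)\|/2$. The initial gradient $(h-1)e_1+\nu e_2$ does not depend on the rule, and its norm is at most $2$. By \eqref{eq:class}, the ratio $Q$ of this instance is at most $32N/(\theta\nu^4)$. Remark \ref{rem:scale} gives the lower bound with $\kappa_0=4/\nu^2$ and $c=\theta\nu^4/32$.

The components $\partial_iV$ with $i\ge2$ are linear. One Newton step therefore sets $x_1,x_3,\dots,x_d$ to zero. Since $B_N'(0)=0$, the next step sets $x_2$ to zero.
\end{proof}

\begin{rem}
Dropping the penalty is not an option on these potentials. The proof of \eqref{eq:approx} is valid for $P=0$, and it shows that the unpenalized subproblem at each of $x^0,\dots,x^N$ is unbounded below along $e_1$. We have not optimized the constants: $\kappa_0$ is very large and $c$ is very small.
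\end{rem}

\begin{rem}
The same bound holds for the explicit saddle dynamics
\[
x^{t+1}=x^t-\Delta_t(\mathbf I-2\Pi(x^t))\nabla V(x^t),
\]
with any deterministic choice of $\Delta_t>0$ from the data at $x^0,\dots,x^t$. Use \eqref{eq:const} with $R=16$ and $c_0=3$. By \eqref{eq:grad} and $\|\Pi e_1\|\le\nu$, the step differs from $\Delta_tx_1^te_1$ by at most $35\theta a_t\Delta_t$. So \eqref{eq:step} holds with $\ell=a_t\Delta_t$. Carry out Step 2 with $\bar\xi=|x_1^{t+1}|$. Then (i) and (ii) follow as before, and (iii) holds because the step depends only on those data.
\end{rem}

\subsection{A Constant Penalty Attains the Bound}

\begin{thm}\label{thm:upper}
Let $b\ge3$. There are $C_*,C>0$, depending only on $\alpha,\beta,b$, with the following property. Let $V\in\cF_d(\mu,L,\Lambda)$ and $\|\nabla V(x^0)\|\le G$, and use the constant penalty
\[
P_t(s)=\rho\|s\|^b,\qquad\rho=C_*(1+Q)\Lambda^{b-2}\mu^{3-b}.
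\]
Then each subproblem has a unique minimizer, and for every integer $j\ge0$,
\[
\|\nabla V(x^t)\|\le\frac{\mu^2}\Lambda\,4^{-2^j}\qquad\text{whenever }t\ge C(1+Q)+j.
\]
\end{thm}

\begin{proof}
Normalize $\mu=\Lambda=1$, so that $G=Q$. Put
\[
m=\max\Bigl\{\alpha+\beta-1,\frac1{\alpha+\beta-1}\Bigr\},\qquad r=\frac1{3m^3c_0},\qquad C_*=mc_0r^{1-b}.
\]
Consider an iterate $x$ whose gradient $g$ has $\|g\|\le Q$. The matrices $D$ and $H=H(x)$ commute. They satisfy $\|D\|,\|D^{-1}\|\le m$ and $DH\succeq\mathbf I/m$. The Hessian of $W(\cdot\,;x)$ is $c_0$-Lipschitz. For $\|s\|>r$ we have $\rho\|s\|^b\ge mQ\|s\|+c_0\|s\|^3$, and therefore
\[
J(s)\ge-mQ\|s\|-\tfrac16c_0\|s\|^3+\rho\|s\|^b>0.
\]
On the ball $\|s\|\le r$, the function $J$ is strongly convex because $c_0r<1/m$. So $J$ has a unique minimizer $s$, and $\|s\|\le r$.

With $\lambda=b\rho\|s\|^{b-2}$, the first-order condition reads
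\[
g+Hs+\lambda D^{-1}s=\zeta,\qquad\|\zeta\|\le\tfrac12mc_0\|s\|^2.
\]
The new gradient $g^+$ differs from $g+Hs$ by at most $\|s\|^2/2$. Hence
\begin{equation}\label{eq:gplus}
\|g^+\|\le\lambda\|D^{-1}s\|+mc_0\|s\|^2.
\end{equation}
On the other hand $g-\zeta=-(DH+\lambda\mathbf I)D^{-1}s$, which gives
\[
\|g\|\ge\lambda\|D^{-1}s\|+\|s\|/m^2-\tfrac12mc_0\|s\|^2.
\]
Subtracting and using $\|s\|\le r$, we find $\|g\|-\|g^+\|\ge\|s\|/(2m^2)$. In particular, the bound $\|g\|\le Q$ persists along the iteration.

Since $\|s\|\le1$ and $b\ge3$, inequality \eqref{eq:gplus} also gives
\[
\|g^+\|\le m(b\rho+c_0)\|s\|^2\le\Gamma(\|g\|-\|g^+\|)^2,\qquad\Gamma=4m^5(b\rho+c_0)\ge1.
\]
Thus $z_t=\Gamma\|\nabla V(x^t)\|$ satisfies $z_t\ge z_{t+1}+\sqrt{z_{t+1}}$. While $z_{t+1}\ge1/4$, this implies $\sqrt{z_t}\ge\sqrt{z_{t+1}}+1/4$. So $z_t<1/4$ after at most $4\sqrt{\Gamma Q}+1\le C(1+Q)$ iterations. From then on, $z_{t+1}\le z_t^2$ gives the claim.
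\end{proof}

The two theorems together determine the optimal order.

\begin{cor}
Let $b\ge3$, $L\ge\kappa_0\mu$ and $Q\ge1$. Count the iterations needed to pass from $\|\nabla V\|=G$ to $\|\nabla V\|<G/2$. The minimum over deterministic rules of the worst-case count on $\cF_d(\mu,L,\Lambda)$ is $\Theta(Q)$, with constants depending only on $\alpha,\beta,A,b$. A constant Euclidean penalty attains this order.
\end{cor}

\subsection{Saddle Points of Higher Index}

Theorems \ref{thm:lower} and \ref{thm:upper} hold for every index $k\in\{1,\dots,d-1\}$. The class then has $k$ eigenvalues in $[-L,-\mu]$ and the rest in $[\mu,L]$, and $\Pi$ projects onto the negative eigenspace. The proof of Theorem \ref{thm:upper} is unchanged. For Theorem \ref{thm:lower}, reverse the signs of $k-1$ terms of the sum in \eqref{eq:VB}. The proof used only that $\Pi$ is an orthogonal projection with $\|\Pi e_1\|\le\nu$, and that the terms of \eqref{eq:VB} containing $\nu$ have gradient of norm $\nu\|x\|$. Both facts remain true.

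\section{Decaying and Random Penalties}\label{sec:iso}

In this section $d=2$, $\alpha+\beta=2$ and $P_t(s)=\rho_t\|s\|^4$. A \emph{reflection} is a matrix
\[
S_\vartheta=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad|\vartheta|\le\pi.
\]
The matrix $D$ is now the reflection $S(x)=\mathbf I-2\Pi(x)$. Constants in $O(\cdot)$ depend only on $\alpha,\beta$ and the fixed cutoff $\chi$. Both theorems below use the following description of a strongly penalized step.

\begin{lem}\label{lem:short}
Let $\|H\|\le2$ everywhere, $g=\nabla V(x)\ne0$ and $\rho=1/(4\tau^3\|g\|^2)$. If $\tau>0$ is below a constant depending only on $\alpha,\beta$, then $J$ has exactly one stationary point $s(\tau)$, and this point is its minimizer. It is $C^1$ in $\tau$, and
\[
s(\tau)=-\tau S(x)g+O(\tau^2\|g\|),\qquad s'(\tau)=-S(x)g+O(\tau\|g\|).
\]
\end{lem}

\begin{proof}
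Let $e=-S(x)g/\|g\|$, and let $q(s)$ be $W(x+s;x)$ minus its affine part at $s=0$. Then $\|\nabla^2q\|\le2c_0$, so $J$ is coercive and has a minimizer. For $s=\tau\|g\|z$, stationarity means
\[
\|z\|^2z=e-\nabla q(\tau\|g\|z)/\|g\|.
\]
The last term vanishes at $z=0$ and is $2c_0\tau$-Lipschitz in $z$. For small $\tau$, every solution therefore has $\|z\|\le2$, and the right side is $e+O(\tau)$. The inverse of $z\mapsto\|z\|^2z$ fixes $e$ and is Lipschitz on the disc of radius $1/2$ about $e$. It follows that the solution is unique and that $z=e+O(\tau)$.

Move all terms of the equation to the left. Its derivative in $z$ is $\mathbf I+2ee^\top+O(\tau)$, and its derivative in $\tau$ is $\nabla^2q\,z=O(1)$. By the implicit function theorem, $z$ is $C^1$ in $\tau$ with $z'=O(1)$. Hence $s'=\|g\|(z+\tau z')=\|g\|(e+O(\tau))$.
\end{proof}

\subsection{Decaying Schedules}

\begin{thm}\label{thm:decay}
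Let $\alpha+\beta=2$ and $L/\mu>1$. There is $c>0$, depending only on $\alpha,\beta,L/\mu$, with the following property. Let $\Lambda,G>0$, and consider a deterministic rule that always uses $P_t=\rho_t\|s\|^4$ with $\rho_0\ge\rho_1\ge\dots>0$. Then there exist $V\in\cF_2(\mu,L,\Lambda)$ and $x^0$ with $\|\nabla V(x^0)\|=G$ such that either $x^t$ does not converge to $x^*$, or $\|\nabla V(x^t)\|\ge G/2$ for all $t\le cQ$.
\end{thm}

\begin{proof}
\emph{Step 1: twists.}
Choose $\delta\in(0,1/2)$ with $(1+\delta)/(1-\delta)\le L/\mu$. Let $V_0(x)=\frac12x^\top S_0x$ and $\phi(r)=\chi(1+n^{-1}\ln r)$. Thus $\phi=1$ near $r=0$ and $\phi=0$ for $r\ge1$. Define
\[
T_\vartheta(x)=\tfrac12x^\top\bigl(S_{\vartheta\phi(\|x\|)}-S_0\bigr)x.
\]
Since $|r\phi'|+|r^2\phi''|=O(1/n)$, we have $\nabla^2(V_0+T_\vartheta)(x)=S_{\vartheta\phi(\|x\|)}+O(1/n)$. Fix $n$ so that the error is at most $\delta$.

To \emph{insert a twist} with center $y$, radius $\varepsilon$ and reflection $S_\vartheta$ means to add $\varepsilon^2T_\vartheta((\cdot-y)/\varepsilon)$ to the potential. Suppose that twists with disjoint discs are inserted into $V_0$. The Hessian then has index one and eigenvalues of modulus in $[1-\delta,1+\delta]$. Its Lipschitz constant is at most a constant $C_\delta$ divided by the smallest radius. At a center $y$, the gradient is still $S_0y$, while $H(y)=S(y)=S_\vartheta$.

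\smallskip\noindent\emph{Step 2: weak penalties prevent convergence.}
Choose $\tau_0\le1/100$ so that Lemma \ref{lem:short} applies for $\tau\le\tau_0$ and gives
\begin{equation}\label{eq:disc}
\|s(\tau)+\tau S(x)g\|\le\tau\|g\|/100.
\end{equation}
Put $\rho_*=\tau_0^{-3}$ and $r_0=1/(2\sqrt{\rho_*})$. Insert a twist with center $0$, radius $r_0$ and reflection $-S_0$. All later twists will lie outside the disc of radius $1/2$ about $0$. Thus $x^*=0$, and the min-mode near $0$ is $e_1$.

Suppose that some $\rho_t$ is smaller than $\rho_*$, so that all later ones are too. If $x^t\to0$, the optimal values $J(s^t)$ tend to $0$. But the competitor $s=r_0e_2$ gives
\[
\limsup_{t\to\infty}J(r_0e_2)\le-r_0^2/2+\rho_*r_0^4<0,
\]
a contradiction. We may therefore stop the construction as soon as the rule chooses $\rho_t<\rho_*$.

\smallskip\noindent\emph{Step 3: steering the iterates.}
Let $x^0=e_1$ and $\varepsilon=1/(130N)$. Assume $\rho_t\ge\rho_*$ for $t<N$. We will maintain $\|\nabla V(x^t)\|=\|x^t\|\ge1/2$. Then $\tau\le\rho_t^{-1/3}\le\tau_0$, so \eqref{eq:disc} applies, with $\tau\|g\|=(\|g\|/4\rho_t)^{1/3}$. Call step $t$ \emph{short} if $\rho_t>(20\varepsilon)^{-3}$, and \emph{long} otherwise. By monotonicity, all short steps come first.

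During the short steps we insert nothing. Each has length at most $13\varepsilon$. It points along $-e_1$, because $V=V_0$ nearby and the unique stationary point is invariant under $s_2\mapsto-s_2$. Together these steps move the iterate by at most $0.1$.

At a long step, let $Y$ be the disc of points $y=x^t+s$ with $s$ satisfying \eqref{eq:disc}. All of them have $\|y-x^t\|\ge9\varepsilon$. Let $v=(-1/2,\sqrt3/2)$, and choose the reflection $S_\vartheta$ with $-S_\vartheta g=\|g\|v$, where $g=\nabla V(x^t)$. We will insert a twist with this reflection and radius $\varepsilon$, centered at a point of $Y$ that turns out to be $x^{t+1}$.

We first check the geometry for every $y\in Y$. By \eqref{eq:disc}, the first long step is within $1^\circ$ of $-e_1$. The gradient turns by less than $1^\circ$ in a step, so each later step is within $2^\circ$ of $v$. Hence $\|y\|\ge\sin58^\circ-0.12>0.7$, and any two steps make an angle of at most $63^\circ$. For $j<t$, let $\mathcal D_j$ be the disc with diameter $[x^j,x^{j+1}]$. It contains the three points at which \eqref{eq:W} evaluates $V$ for the step $s^j$. It lies in the half-plane $\{z:(z-x^{j+1})^\top s^j\le0\}$, whereas
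\[
(y-x^{j+1})^\top s^j/\|s^j\|\ge9\varepsilon\cos63^\circ>4\varepsilon.
\]
So a twist at $y$ is disjoint from all earlier twists, from every $\mathcal D_j$, and from $x^t$. It changes none of the data seen by the rule. Each earlier step remains stationary, and by Lemma \ref{lem:short} it remains the unique minimizer.

Now map $y\in Y$ to the next iterate for the potential with the twist inserted at $y$. By \eqref{eq:disc}, this maps $Y$ into itself. The map is continuous, because the objective depends continuously on $y$ and its minimizer is unique. Brouwer's theorem gives a fixed point. We insert the twist there, so that its center is $x^{t+1}$.

After $N$ steps we have $\|\nabla V(x^t)\|\ge1/2$ for all $t\le N$, with $G=1$ and $\mu=1-\delta$. The Hessian has Lipschitz constant at most $C_\delta\max\{130N,1/r_0\}$. Remark \ref{rem:scale} completes the proof.
\end{proof}

\subsection{A Random Schedule}

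The following penalty fluctuates from step to step, and it grows as the gradient shrinks.

\begin{thm}\label{thm:random}
Let $\alpha+\beta=2$. There are $\delta,\tau\in(0,1)$, depending only on $\alpha,\beta$, with the following property. Let $V\in\cF_2(\mu,L,\Lambda)$ with $L\le(1+\delta)\mu$, and let $x^0\ne x^*$. Use $P_t=\rho_t\|s\|^4$ with
\[
\rho_t=\frac{\mu^3}{4\tau_t^3\|\nabla V(x^t)\|^2},\qquad\tau_0,\tau_1,\dots\text{ independent and uniform on }[\tau,2\tau].
\]
Then, for every value of $\Lambda$ and all $t\ge0$,
\[
\E\|\nabla V(x^t)\|\le2(1-\tau/2)^t\,\|\nabla V(x^0)\|.
\]
\end{thm}

The proof needs a qualitative form of John's rigidity theorem \cite{John}. We include the short argument for gradient maps.

\begin{lem}\label{lem:rigid}
For every $\epsilon>0$ there is $\delta>0$ with the following property. If $V\in\cF_2(1,1+\delta,\Lambda)$ for some $\Lambda$, then for every disc of radius $r$ there is a reflection $\bar S$ with
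\[
\|\nabla V(y)-\nabla V(z)-\bar S(y-z)\|\le\epsilon r\qquad\text{for all $y,z$ in the disc.}
\]
\end{lem}

\begin{proof}
Otherwise there are counterexamples $V_n$ with $\delta_n\to0$. After translating, rescaling and subtracting an affine function, the disc is the unit disc, $V_n(0)=0$ and $\nabla V_n(0)=0$. The Hessians are uniformly bounded, so a subsequence converges in $C^1_{\rm loc}$ to some $V$. By \eqref{eq:bilip}, $\nabla V$ is an isometry fixing $0$. Hence $\nabla V(x)=\bar Sx$ with $\bar S$ orthogonal, and $\bar S$ is symmetric because it is a Hessian. Since $|\Delta V_n|\le\delta_n$, its trace is zero. So $\bar S$ is a reflection, which contradicts the choice of $V_n$ for large $n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:random}}]
Normalize $\mu=1$. Let $\tau$ be small, and take $\delta\le\tau$ from Lemma \ref{lem:rigid} with $\epsilon=\tau^2$. Then $\|H-S\|\le\tau$ everywhere. Write $g_t=\nabla V(x^t)$. By Lemma \ref{lem:short}, $\|s^t\|=O(\tau\|g_t\|)$ and $\|g_{t+1}\|=(1+O(\tau))\|g_t\|$. In particular $g_t$ never vanishes.

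Let $\bar S_t$ be a reflection given by Lemma \ref{lem:rigid} for the disc with center $x^t$ and radius $\|g_t\|$. By allowing the error $2\tau^2\|g_t\|$, we can take the first suitable member of a fixed dense sequence of reflections. This makes $\bar S_t$ a measurable function of $x^t$. The disc contains all possible values of $x^{t+1}$ and $x^{t+2}$.

Condition on $\tau_0,\dots,\tau_{t-1}$, and denote the conditional expectation by $\E_t$. The point $x^{t+1}=y(\tau_t)$ lies on the curve $y(\sigma)=x^t+s(\sigma)$, $\sigma\in[\tau,2\tau]$. Its velocity is $\|g_t\|(e+O(\tau))$, where $e=-S(x^t)g_t/\|g_t\|$. We compute the change of the gradient along the curve in two ways:
\begin{align*}
\nabla V(y(2\tau))-\nabla V(y(\tau))&=\int_\tau^{2\tau}H(y(\sigma))y'(\sigma)\,d\sigma=\tau\|g_t\|\bigl(\E_t[S(x^{t+1})]e+O(\tau)\bigr),\\
\nabla V(y(2\tau))-\nabla V(y(\tau))&=\bar S_t\bigl(y(2\tau)-y(\tau)\bigr)+O(\tau^2\|g_t\|)=\tau\|g_t\|\bigl(\bar S_te+O(\tau)\bigr).
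\end{align*}
Both $S(x^{t+1})e$ and $\bar S_te$ are unit vectors. Therefore
\[
\E_t\|S(x^{t+1})e-\bar S_te\|^2=2-2(\bar S_te)^\top\E_t[S(x^{t+1})]e=O(\tau).
\]
A difference of two planar reflections is symmetric and traceless, so it is a multiple of an orthogonal matrix. Hence $X_t:=\|S(x^{t+1})-\bar S_t\|$ equals $\|S(x^{t+1})e-\bar S_te\|$, and $\E_tX_t=O(\sqrt\tau)$.

Apply Lemmas \ref{lem:short} and \ref{lem:rigid} to the following step. They give
\[
g_{t+2}=g_{t+1}-\tau_{t+1}\bar S_tS(x^{t+1})g_{t+1}+O(\tau^2\|g_{t+1}\|).
\]
Since $\|\bar S_tS(x^{t+1})-\mathbf I\|=X_t$, there is a constant $C'=C'(\alpha,\beta)$ such that
\[
\|g_{t+2}\|\le(1-\tau+2\tau X_t+C'\tau^2)\|g_{t+1}\|.
\]
The factor is positive and depends only on $\tau_0,\dots,\tau_t$. For small $\tau$, its conditional expectation $\E_t$ is at most $1-\tau/2$. Multiply these inequalities, use $\|g_1\|\le(1+O(\tau))\|g_0\|$, and take conditional expectations starting from the last factor. This yields
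\[
\E\|g_{t+1}\|\le(1+O(\tau))(1-\tau/2)^t\|g_0\|,
\]
which implies the theorem for small $\tau$.
\end{proof}

\begin{rem}
Fix $L/\mu\in(1,1+\delta]$ and let $Q>2$. By Markov's inequality, the random schedule reaches $\|\nabla V\|\le\mu^2/\Lambda$ within $O(\log Q)$ iterations with probability at least $0.99$. By Theorem \ref{thm:decay}, a deterministic nonincreasing schedule that converges on this class needs $\Omega(Q)$ iterations in the worst case for the same task.
\end{rem}

\section{Conclusion}\label{sec:con}

On uniformly index-1 potentials with a sufficiently large condition number, exact IPM needs $\Theta(Q)$ iterations in the worst case under the best deterministic rule. A constant penalty already achieves this order, so adapting the strength or the shape of a uniformly superquadratic penalty gains at most a constant factor. The cause is that the min-mode is read from the Hessian at a single, predictable point. For nearly isotropic planar saddles, with $\alpha+\beta=2$ and the quartic penalty, a random schedule removes this weakness and a deterministic decaying schedule does not.

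Our lower bounds concern the worst case, so they do not exclude gains from a decaying schedule on particular energies. They also do not cover methods that reject steps and backtrack. It remains open whether random penalties help at large condition numbers or in dimensions above two.

\end{document}
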